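# Proximity Control Decides Whether the Classical Proximal Bundle Method Accelerates

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical proximal bundle method (PBM) queries its oracle only at the proximal point of a lower model and moves its center only when a descent test succeeds. Liao and Zheng bounded its complexity under Hölder smoothness with exponent $\nu$, and asked whether it can reach the optimal order $\epsilon^{-2/(1+3\nu)}$. We show that the answer depends on how the proximal parameter is controlled. If the parameter may vary under the usual rules, the answer is yes. One choice of parameters and three-piece models is optimal for every $\nu\in[0,1]$, without knowing the target accuracy or any problem constant. If the parameter is constant, the answer is no for every model built from the oracle's cuts. On constrained problems, the bounds $\epsilon^{-(3-\nu)/(1+\nu)}$ for a fixed parameter and $\epsilon^{-2/(1+\nu)}$ for a tuned one are tight. On smooth unconstrained problems, $\Omega(\epsilon^{-6/11})$ iterations are needed for every tuning.

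## 1 Introduction

We study the convex program

$$f^\star=\min_{x\in C}f(x),\tag{1}$$

where $C\subseteq\mathbb R^n$ is closed and convex, $f:\mathbb R^n\to\mathbb R$ is convex, and the solution set $X^\star$ is nonempty. We assume that, for some $\nu\in[0,1]$ and $L>0$,

$$\|g-g'\|\le L\|x-x'\|^\nu\qquad\text{for all } g\in\partial f(x),\ g'\in\partial f(x').\tag{2}$$

Given a starting point $y_0\in C$ and an accuracy $\epsilon>0$, let

$$D\ge\sup\{\operatorname{dist}(x,X^\star):x\in C,\ f(x)\le f(y_0)\},\qquad \kappa:=LD^{1+\nu}/\epsilon.\tag{3}$$

In high dimension, the first-order oracle complexity of this class has order $\kappa^{2/(1+3\nu)}$ [5–8].

The known guarantees for the classical PBM are weaker. Extending [2, 4], Liao and Zheng [1] obtained $\mathcal O(\epsilon^{-(3-\nu)/(1+\nu)})$ for a fixed proximal parameter and $\mathcal O(\epsilon^{-2/(1+\nu)})$ after tuning. The tuned rate is optimal only at $\nu=0$. Existing accelerated bundle methods close this gap by changing the algorithm: they extrapolate the center, or they query points other than the subproblem solution.

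Díaz and Grimmer [2, Section 2.3] asked whether acceleration could come from the models or from changes to the algorithm. Liao and Zheng [1, Section 1.2] left universal acceleration of the classical method open. We address their question: *do the classical rules permit the optimal rate?*

### 1.1 Our contributions

Table 1 summarizes the results.

**Table 1.** Iteration complexity of the classical PBM with the best choice of models.

| Proximal parameter | Upper bound | Lower bound |
|---|---|---|
| Variable | $\mathcal O(\epsilon^{-2/(1+3\nu)})$, **Theorem 1** | $\Omega(\epsilon^{-2/(1+3\nu)})$ [5–7] |
| Constant, independent of $\epsilon$ | $\mathcal O(\epsilon^{-(3-\nu)/(1+\nu)})$ [1] | $\Omega(\epsilon^{-(3-\nu)/(1+\nu)})$, **Theorem 2** |
| Tuned, with bounded max/min ratio | $\mathcal O(\epsilon^{-2/(1+\nu)})$ [1] | $\Omega(\epsilon^{-2/(1+\nu)})$, **Theorem 2** |
| Constant, tuned; $C=\mathbb R^n$, $\nu=1$ | $\mathcal O(\epsilon^{-1})$ [2] | $\Omega(\epsilon^{-6/11})$, **Theorem 3** |

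We first construct a universally optimal classical PBM. For $C=\mathbb R^n$, it is an instance of [2, Algorithm 1] satisfying [2, Assumption A] without modification. For $\nu>0$, it is also optimal under Hölder growth of any order greater than $1+\nu$.

The construction starts from the fact that averaging aggregate cuts averages their proximal points. The obstacle is that every model must contain the newest cut, which pushes the next trial point away from this average. We keep the averaged aggregate above the cut at the center, at the point we want to query. A very short descent step then makes a nearly identical cut the newest one.

We then prove that varying the parameter is necessary. Theorem 2 shows that, on constrained problems, the ratio of the largest parameter to the smallest must grow polynomially in $1/\epsilon$ before the tuned exponent can improve. Theorem 3 excludes the optimal rate for constant parameters without using constraints. Both theorems cover full memory and arbitrary selection or aggregation of cuts.

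### 1.2 Related work

Proximity control is a standard part of bundle methods [3]. The variable-parameter rules of [2] give optimal nonsmooth rates, but no acceleration. Accelerated variants with momentum appear in [10–12].

Lan [9] obtained universally optimal bundle-level methods, and Jiang, Tang and Zhang [14] gave level methods that adapt to unknown growth. The closest proximal result is that of Lin and Zhang [13], who prove universal acceleration under quadratic growth. Their method queries interpolated points and replaces the descent test. Our averaging scheme and its error recursion are adapted from Lan. What is new is their realization within the classical rules. This contrasts with gradient descent, for which stepsize schedules cannot give the optimal rate [15].

Our hard instances are smoothed maxima of affine functions, following [5, 7]. Oracle lower bounds alone cannot separate the classical PBM from accelerated methods, so we also use the model conditions and the descent test. The idea of forcing methods with different memories onto one trajectory also appears, for subspace methods, in [16].

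### 1.3 Paper outline

Section 2 defines the method. Section 3 analyzes an accelerated inner loop, and Section 4 derives the overall complexity. Section 5 gives the lower bounds, and Section 6 concludes. Two proofs are in the appendices.

## 2 Preliminaries

### 2.1 Classical proximal bundle methods

Write $\Phi(x)=f(x)-f^\star$. A query at $z$ returns the cut $\ell_z(x)=f(z)+\langle g(z),x-z\rangle$, where $g(z)\in\partial f(z)$. By (2),

$$0\le f(x)-\ell_z(x)\le L\|x-z\|^{1+\nu}.\tag{4}$$

For a finite convex model $\psi$, a center $y\in C$ and a parameter $\rho>0$, define the *proximal point* and the *aggregate* by

$$z=\arg\min_{x\in C}\Big\{\psi(x)+\frac\rho2\|x-y\|^2\Big\},\qquad \bar\psi(x)=\psi(z)+\rho\langle y-z,x-z\rangle.$$

The *predicted decrease* is $p=f(y)-\psi(z)$, and the *model error* is $e=f(z)-\psi(z)$.

> **Algorithm 1: Classical PBM.** Fix $\beta\in(0,1)$ and query $z_0=y_0$. For $k=0,1,\dots$:
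> 1. Choose a convex model $f_k$ and a parameter $\rho_k$ satisfying Assumption 1.
> 2. Query the proximal point $z_{k+1}$ of $(f_k,y_k,\rho_k)$.
> 3. If $f(y_k)-f(z_{k+1})\ge\beta p_k$, set $y_{k+1}=z_{k+1}$ (*descent step*). Otherwise set $y_{k+1}=y_k$ (*null step*).

The test is equivalent to $e_k\le(1-\beta)p_k$.

**Assumption 1.** The following inequalities hold on $C$.

- **(M1)** $f_k\le\max_{i\le k}\ell_{z_i}$.
- **(M2)** $f_k\ge\ell_{z_k}$.
- **(M3)** After a null step, $f_k\ge\bar f_{k-1}$ and $\rho_k\ge\rho_{k-1}$.

**Remark 1.** For $C=\mathbb R^n$, this is [2, Assumption A] with (M1) in place of $f_k\le f$. Any rule that uses only oracle answers and gives minorants for all Lipschitz convex objectives satisfies (M1). Indeed, $\max\{-T,\max_{i\le k}\ell_{z_i}\}$ is consistent with those answers for every large $T$. Models using side information, such as $f^\star$ or spectral structure, need not satisfy (M1).

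For constrained problems, [1] imposes its model conditions on all of $\mathbb R^n$. Those conditions imply (M2) and (M3), so our lower bounds apply there. The models in our upper bound are minorants on $C$, as in [13].

### 2.2 Basic inequalities

For an affine function $A$, define the gap

$$\Gamma_\rho(A;y):=f(y)-\min_{x\in\mathbb R^n}\Big\{A(x)+\frac\rho2\|x-y\|^2\Big\}=f(y)-A(y)+\frac{\|\nabla A\|^2}{2\rho}.$$

This expression is convex in $A$. The following facts are standard; compare [1, 2, 13].

**Lemma 1.** *Let $y\in C$ with $f(y)\le f(y_0)$, let $\psi\le f$ on $C$, and let $A$ be affine.*

(a) *We have $\bar\psi\le\psi$ on $C$, $\ \rho\|z-y\|^2\le p$, and $\Gamma_\rho(\bar\psi;y)\le p\le2\Gamma_\rho(\bar\psi;y)$.*

(b) *If $A\le\psi$ on $C$, then $\Gamma_\rho(\bar\psi;y)\le\Gamma_\rho(A;y)-\frac\rho2\|z-(y-\nabla A/\rho)\|^2$.*

(c) *If $A\le f$ on $C$, then $\Gamma_\rho(A;y)\ge\frac12\min\{\Phi(y),\Phi(y)^2/(\rho D^2)\}$.*

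(d) *If $\|z-y\|\le D$, then $p\ge\Phi(y)\|z-y\|/D$.*

*Proof.* Optimality of $z$ gives $\bar\psi\le\psi$ on $C$. With $\alpha=f(y)-\bar\psi(y)\ge0$, we have

$$p=\alpha+\rho\|z-y\|^2,\qquad \Gamma_\rho(\bar\psi;y)=\alpha+\tfrac\rho2\|z-y\|^2.$$

This proves (a). For (b), use $\psi(z)\ge A(z)$ and complete the square.

If $A\le f$ on $C$, evaluation at a nearest minimizer gives

$$\Phi(y)\le f(y)-A(y)+D\|\nabla A\|.$$

Taking $A=\bar\psi$ proves (d). For (c), assume $\Phi(y)>0$ and put $\theta=\min\{1,D\|\nabla A\|/\Phi(y)\}$. Then

$$\Gamma_\rho(A;y)\ge(1-\theta)\Phi(y)+\theta^2\Phi(y)^2/(2\rho D^2),$$

and $1-\theta+\theta^2/2\ge1/2$. ∎

## 3 Accelerated bundle iterations under Hölder smoothness

### 3.1 The subroutine FastBundle

Call an iteration *standard* if its model is the maximum of the cut at the center, the newest cut and, after a null step, the previous aggregate. Let $\hat\rho$ be a large parameter, to be specified in Section 4. Throughout, $y$ denotes the current center.

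> **Algorithm 2: Probe$(B,\rho)$,** for an affine function $B$.
> 1. Perform standard iterations with parameter $\hat\rho$ until one is a descent step. These iterations are *short*.
> 2. Perform one iteration with parameter $\rho$ and model $\max\{B,\ell_y\}$. This iteration is *long*.

The long iteration follows a descent step. Its newest cut is therefore $\ell_y$, and (M3) places no restriction on it.

> **Algorithm 3: FastBundle$(A,\rho)$.** Set $\bar y=y$ and $\Gamma_0=\Gamma_\rho(A;\bar y)$. Let $\operatorname{agg}(\psi)$ denote the aggregate of $(\psi,\bar y,\rho)$. Set $A_0=U_0=\operatorname{agg}(\max\{A,\ell_{\bar y}\})$.
>
> For rounds $j=1,2,\dots$, with $\theta_j=2/(j+1)$:
> 1. Set $B_j=(1-\theta_j)U_{j-1}+\theta_jA_{j-1}$ and run Probe$(B_j,\rho)$. Let $\ell^j$ be the cut obtained in its long iteration.
> 2. Set $A_j=\operatorname{agg}(\max\{A_{j-1},\ell^j,\ell_{\bar y}\})$.
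> 3. Set $U_j=(1-\theta_j)U_{j-1}+\theta_jA_j$ and run Probe$(U_j,\rho)$.
> 4. If $\Gamma_\rho(U_j;y)\le\Gamma_0/2$, return $(U_j,\rho)$.
>
> If any long iteration is a descent step, immediately return its aggregate and the parameter $q\rho$, where $q=1-\beta/2$.

Computing $\operatorname{agg}$ needs no oracle call. Maxima, convex combinations and aggregation preserve (M1). Hence all these models satisfy (M1) if the input $A$ does.

### 3.2 Basic inequalities in the subroutine

For the rest of this section, let $\nu>0$ and $\Gamma_0>0$. Rescale lengths and values so that $\rho=\Gamma_0=1$. In terms of the original quantities, the Hölder constant becomes

$$\lambda=L\rho^{-(1+\nu)/2}\Gamma_0^{-(1-\nu)/2}.\tag{5}$$

Write $\Gamma=\Gamma_1$ and $v(B)=\bar y-\nabla B$. Then $v_j:=v(A_j)\in C$ is the proximal point used to form $A_j$. By Lemma 1(b), $\Gamma(A_0;\bar y)\le1$, and round $j$ lowers this gap by at least $\frac12\|v_j-v_{j-1}\|^2$. Also $\Gamma(A_j;\bar y)\ge\frac12\|v_j-\bar y\|^2$. Therefore

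$$\Gamma(A_j;\bar y)\le1,\qquad\|v_j-\bar y\|^2\le2,\qquad\sum_j\|v_j-v_{j-1}\|^2\le2.\tag{6}$$

Suppose that every center used in the call is within distance $d$ of $\bar y$, and put

$$\xi=(3\lambda d^\nu+d^2)^{1/2}.$$

The next lemma shows that a long iteration queries the intended average, up to an error $\xi$.

**Lemma 2.** *Let $B=\sum_iw_iA_i$ be a convex combination and let $x=v(B)=\sum_iw_iv_i$. Then*

$$B(x)\ge\sum_iw_iA_i(v_i)\ge\ell_{\bar y}(x).\tag{7}$$

*The long iteration of Probe$(B,1)$, with model $\psi$ and trial point $z$, satisfies*

$$\|z-x\|\le\xi,\qquad0\le\psi(z)-B(z)\le\xi^2/2.$$

*Proof.* Since $A_i(x)=A_i(v_i)+\langle\bar y-v_i,x-v_i\rangle$, averaging gives

$$B(x)=\sum_iw_iA_i(v_i)+\sum_iw_i\|v_i-x\|^2.$$

Each $A_i$ is formed from a model containing $\ell_{\bar y}$, so $A_i(v_i)\ge\ell_{\bar y}(v_i)$. This proves (7).

By (2) and (6),

$$\ell_y(x)-\ell_{\bar y}(x)=\ell_y(\bar y)-f(\bar y)+\langle\nabla f(y)-\nabla f(\bar y),x-\bar y\rangle\le\sqrt2\lambda d^\nu.$$

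Hence $\psi(x)-B(x)\le\sqrt2\lambda d^\nu$. Since $x\in C$, we also have

$$\psi(x)\ge\psi(z)+\langle y-z,x-z\rangle,\qquad B(z)=B(x)+\langle\bar y-x,z-x\rangle.$$

Combining these relations gives

$$0\le\psi(z)-B(z)\le\sqrt2\lambda d^\nu+\langle y-\bar y,z-x\rangle-\|z-x\|^2\le\tfrac12\xi^2-\tfrac12\|z-x\|^2.\qquad∎$$

### 3.3 Inner-loop complexity

**Proposition 1.** *Let $J=\lceil(128\lambda/(1-\beta))^{2/(1+3\nu)}\rceil$, and suppose that*

$$\big(5\lambda J+\|\nabla f(\bar y)\|+2\big)\xi\le(1-\beta)/8.\tag{8}$$

*Then the call uses at most $J$ rounds, and each long iteration has $p\le4$.*

*Proof.* Condition (8) gives $d\le\xi\le1/16$. For a long iteration using $B$, Lemma 1(a,b), (6) and $f(y)\le f(\bar y)$ give

$$p\le2\Gamma(B;y)\le2\big(\Gamma(B;\bar y)+\sqrt2d\big)\le4.$$

Put $u_j=v(U_j)$. Then

$$u_j=(1-\theta_j)u_{j-1}+\theta_jv_j,\qquad u_j-v(B_j)=\theta_j(v_j-v_{j-1}).$$

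By Lemma 2, $\ell^j$ is the cut at a point within $\xi$ of $v(B_j)$. Using (4) and $\ell^j(v_j)\le A_j(v_j)$, we obtain

$$f(u_j)\le(1-\theta_j)f(u_{j-1})+\theta_jA_j(v_j)+2\lambda\big(\theta_j^{1+\nu}\|v_j-v_{j-1}\|^{1+\nu}+\xi\big).$$

Suppose the call reaches the second probe of round $J$. Multiply this inequality by $j(j+1)$ and sum over $j\le J$. We have $U_J=\sum_{j=1}^J\frac{2j}{J(J+1)}A_j$ and $j(j+1)\theta_j^{1+\nu}\le4J^{1-\nu}$. Hölder's inequality and (6) give $\sum_{j\le J}\|v_j-v_{j-1}\|^{1+\nu}\le2J^{(1-\nu)/2}$. With (7), these facts yield

$$f(u_J)-U_J(u_J)\le16\lambda J^{-(1+3\nu)/2}+2\lambda J\xi.\tag{9}$$

Let $z$ be the trial point of that probe's long iteration. Then $\|z-u_J\|\le\xi$ and $\|\nabla f(z)-\nabla U_J\|\le\|\nabla f(\bar y)\|+3\lambda+2$. Convexity of $f-U_J$, (8) and (9) give

$$e\le f(z)-U_J(z)\le(1-\beta)/4.$$

If $\Gamma(U_J;y)\le1/2$, the call returns in this round. Otherwise, since $\|y-z-\nabla U_J\|\le d+\xi$,

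$$p\ge f(y)-U_J(z)-\tfrac12\xi^2\ge\Gamma(U_J;y)-\sqrt2(d+\xi)-\tfrac12\xi^2\ge\tfrac14.$$

Then $e\le(1-\beta)p$, so the long iteration is a descent step and the call returns. ∎

## 4 A universally optimal classical PBM

### 4.1 The method and its complexity

> **Algorithm 4.** Fix any $\rho_0>0$. For epochs $N=1,2,4,\dots$, set $\hat\rho=2^N\rho_0$ and run the following two blocks. Interrupt each block after exactly $N$ iterations of Algorithm 1.
> 1. *Fast block.* Set $(A,\rho)=(\ell_y,2^{\sqrt N}\rho_0)$. Repeat $(A,\rho)\leftarrow$ FastBundle$(A,\rho)$.
> 2. *Plain block.* Perform short iterations until a descent step occurs. Continue with standard iterations using the parameter $\rho_0/\sqrt N$.

After a null step, the next iteration is always standard. Its parameter is either unchanged or equal to $\hat\rho$, which is at least every earlier parameter. Algorithm 4 therefore satisfies Assumption 1, and each model has at most three affine pieces.

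Let $G_0$ bound $\|g(x)\|$ on the sublevel set in (3). For $C=\mathbb R^n$ one can take $G_0=LD^\nu$. In general $\|g(y_0)\|+2LD^\nu$ suffices, because for $\nu>0$ the gradient is constant on $X^\star$. Define

$$M=2+\kappa+\frac{G_0D}\epsilon+\frac{\rho_0D^2}\epsilon+\frac\epsilon{\rho_0D^2}.$$

In this section, unspecified constants depend only on $\beta$ and $\nu$, unless stated otherwise.

**Theorem 1.** *For every $\epsilon>0$, Algorithm 4 reaches a center with $\Phi(y)\le\epsilon$ within*

$$\mathcal O\Big(\Big(\frac{LD^{1+\nu}}\epsilon\Big)^{\frac2{1+3\nu}}+\log^2M\Big)$$

*iterations if $\nu\in(0,1]$. If $\nu=0$, the bound is*

$$\mathcal O\big((\chi+\chi^{-1})^2\kappa^2+\log M\big),\qquad\chi=\rho_0D/L.$$

*In particular, its complexity is $\mathcal O(\epsilon^{-2/(1+3\nu)})$ for every $\nu\in[0,1]$ and every $\rho_0>0$.*

Center values never increase, and the epochs up to $N$ contain fewer than $4N$ iterations. The theorem thus follows from Propositions 2 and 3.

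### 4.2 Complexity for Hölder-smooth functions

**Proposition 2.** *Let $\nu>0$. There is a constant $c$ such that a fast block with $N\ge c(\kappa^{2/(1+3\nu)}+\log^2M)$ ends with $\Phi(y)\le\epsilon$. Here $D$ need only satisfy (3) with $y_0$ replaced by the block's first center.*

*Proof.* Rescale so that $D=\epsilon=1$. Then $L=\kappa\le M$, $G_0\le M$ and $M^{-1}\le\rho_0\le M$. Taking $c$ large ensures that $N$ is large and $2^{\sqrt N}\ge M^2$. Suppose that $\Phi(y)>1$ throughout the block.

*Short iterations.* Their models contain $\ell_y$. Lemma 1(a) gives $\hat\rho\|z-y\|^2\le p\le G_0\|z-y\|$, so

$$\|z-y\|\le2^{-N+\sqrt N}.\tag{10}$$

By (4) and Lemma 1(d), $e\le\kappa\|z-y\|^{1+\nu}$ and $p\ge\|z-y\|$. For large $N$, every short iteration is therefore a descent step. Each round of FastBundle uses at most four iterations.

*Invariants.* At the start of every call,

$$1<\Phi(y)\le\rho/q,\qquad\frac1{4\rho}\le\Gamma_0\le\frac{8\rho}\beta.\tag{11}$$

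The upper bounds hold initially because $\Phi(y)\le G_0\le\rho$. A return in step 4 preserves them.

Consider a return caused by a long descent step from $y$ to $z$. If $\Phi(y)\le\rho$, then $\Phi(z)\le\rho$. Otherwise Lemma 1(a,c) gives $p\ge\Phi(y)/2$, so $\Phi(z)\le q\Phi(y)\le\rho$. This is the required bound for the new parameter $q\rho$. The new gap satisfies

$$\Gamma_{q\rho}(\bar\psi;z)=e+\frac\rho{2q}\|z-y\|^2\le2p\le\frac{2\Phi(y)}\beta\le\frac{8q\rho}\beta.\tag{12}$$

Finally, $1<\rho/q$ implies $\rho>1/2$, and Lemma 1(c) gives the lower bound on $\Gamma_0$.

*Cost of one call.* By (11), the quantities $\rho$, $\Gamma_0$ and their reciprocals are at most $2^{\mathcal O(\sqrt N)}$. After the normalization of Section 3.2, the same is true of $\lambda$, $J$ and $\|\nabla f(\bar y)\|$.

Only short iterations move the center before a call returns. By (10), we may take $d=2^{-N+\mathcal O(\sqrt N)}$, and then $\xi\le2^{-\nu N/2+\mathcal O(\sqrt N)}$. Thus (8) holds for large $N$. Equations (5) and (11) give $\lambda\le2\kappa\rho^{-\nu}$. By Proposition 1, the call uses

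$$\mathcal O\big(1+\kappa^{2/(1+3\nu)}\rho^{-2\nu/(1+3\nu)}\big)\tag{13}$$

iterations. This also bounds an interrupted last call.

*Number of calls.* The values of $\rho$ form a geometric sequence in $(1/2,2^{2\sqrt N}]$, so there are $\mathcal O(\sqrt N)$ of them. A long descent step multiplies $\Gamma_0$ by at most $8$, by (12) and the bound $p\le4\Gamma_0$ of Proposition 1. Every other return at least halves $\Gamma_0$. By (11), there are $\mathcal O(\sqrt N)$ calls in total, and at most $1+\log_2(32\rho^2/\beta)$ for each value of $\rho$.

Summing (13) gives

$$N\le\mathcal O(\sqrt N)+\mathcal O(\kappa^{2/(1+3\nu)})\sum_\rho\rho^{-2\nu/(1+3\nu)}\big(1+\log(2\rho)\big).$$

The sum is bounded by a constant because $\nu>0$. This contradicts the assumption on $N$ when $c$ is large. ∎

### 4.3 Complexity for nonsmooth functions

The plain blocks cover $\nu=0$, where a short iteration can be a null step. The counting follows [1, 2].

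**Proposition 3.** *Let $\nu=0$. There is a constant $c$ such that a plain block with $N\ge c((\chi+\chi^{-1})^2\kappa^2+\log M)$ ends with $\Phi(y)\le\epsilon$.*

*Proof.* Consider consecutive standard null steps with center $y$ and a common parameter $\rho$. Put $\delta_k=\Gamma_\rho(\bar f_k;y)$ and $a=\rho(1-\beta)^2/(2L^2)$. The failed test and (4) give

$$(1-\beta)p_k<L\min\{\|z_{k+1}-z_k\|,\|z_{k+1}-y\|\}.$$

Lemma 1(a) yields $a\delta_k\le1/2$. After the first of these steps, Lemma 1(b) yields $\delta_{k-1}\ge\delta_k+a\delta_k^2$. Hence $1/\delta_k-1/\delta_{k-1}\ge2a/3$. By Lemma 1(c), the number of these steps is

$$\mathcal O\Big(1+\frac{L^2}{\rho\Phi(y)}+\frac{L^2D^2}{\Phi(y)^2}\Big).\tag{14}$$

Now let $\rho=\rho_0/\sqrt N$. Since $\hat\rho\ge\rho$, (14) also bounds the initial short iterations. By Lemma 1(a,c), there are $\mathcal O(1+\rho D^2/s)$ descent steps from centers with $\Phi(y)\in(s,2s]$. Summing over $s=\epsilon,2\epsilon,\dots$ up to $G_0D$ bounds the number of iterations with $\Phi(y)>\epsilon$ by

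$$\mathcal O\Big(\log M+\frac{\kappa\sqrt N}\chi+(1+\kappa^2)\Big(1+\frac{\chi\kappa}{\sqrt N}\Big)\Big).$$

This is less than $N$ when $c$ is large. ∎

### 4.4 Hölder growth and comparison with known rates

The doubling epochs act as restarts in the sense of [6, 17].

**Corollary 1.** *Let $\nu>0$, and suppose $\Phi(x)\ge\mu\operatorname{dist}(x,X^\star)^m$ on $C$, where $\mu>0$ and $m>1+\nu$. Then Algorithm 4 has complexity $\mathcal O\big(\epsilon^{-\frac{2(m-1-\nu)}{m(1+3\nu)}}\big)$, with a constant depending on the problem and $\rho_0$.*

*Proof.* Assume $\Phi(y_0)>0$. Put $s=\frac{m(1+3\nu)}{2(m-1-\nu)}$ and $\epsilon_N=\Phi(y_0)(N_0/N)^s$, where $N_0$ is a large power of two. Epoch $N_0$ ends with $\Phi\le\epsilon_{N_0}$.

If epoch $N/2$ ends with $\Phi\le\epsilon_{N/2}$, use $\epsilon=\epsilon_N$ and $D=(\epsilon_{N/2}/\mu)^{1/m}$ in Proposition 2. Then $\kappa^{2/(1+3\nu)}=\mathcal O(N/N_0)$ and $\log M=\mathcal O(\log N)$, with constants independent of $N_0$. For large $N_0$ the proposition applies, so epoch $N$ ends with $\Phi\le\epsilon_N$. ∎

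This is the optimal order under these assumptions [6, 17]. The orders in Theorem 1 and Corollary 1 were known for other algorithms [6, 8, 9, 14]. To our knowledge, no classical PBM was known to improve on $\epsilon^{-2/(1+\nu)}$ over the class (2).

## 5 Lower bounds for restricted proximal parameters

We count iterations until the first $\epsilon$-optimal trial point. The dimension of a hard instance may depend on $\epsilon$.

### 5.1 A smoothing lemma

Given finitely many affine *pieces* $a_i$, call $a_i$ *$\eta$-active* at $x$ if $a_i(x)\ge\max_ja_j(x)-\eta$.

**Lemma 3.** *Suppose the slopes of the pieces have pairwise distances at most $G$, and let $\eta>0$. There is a differentiable convex function $\phi$ with $\max_ia_i\le\phi\le\max_ia_i+\eta$ that satisfies (2) with constant $G^{1+\nu}\eta^{-\nu}$.*

*Its cut at $x$ is a convex combination of the $\eta$-active pieces plus a constant in $[0,\eta]$. If only one piece is $\eta$-active, the cut equals that piece.*

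We call $\phi$ the *$\eta$-smoothing* of the pieces. The proof is in Appendix A.

### 5.2 Tight bounds for constrained problems

**Theorem 2.** *Fix $\nu\in[0,1]$, $\beta\in(0,1)$, $L,D,\epsilon>0$ and $0<\underline\rho\le\bar\rho$. Put $Q=\bar\rho/\underline\rho$ and*

$$R=\begin{cases}\Big(\dfrac{\underline\rho D^2}{(1-\beta)\epsilon}\Big)^{\frac{1-\nu}{1+\nu}}&\text{if }\underline\rho D^2\ge32\epsilon,\\[1ex]1&\text{otherwise.}\end{cases}$$

*There is an instance of (1)–(2), on a polytope of diameter at most $D$, on which every classical PBM with $\rho_k\in[\underline\rho,\bar\rho]$ needs at least*

$$\big\lfloor c\,Q^{-3}R\,\kappa^{2/(1+\nu)}\big\rfloor$$

*iterations. Here $c>0$ is an absolute constant.*

*Proof.* Let $v_j=r(\mathbf e_1+\dots+\mathbf e_j)\in\mathbb R^N$ and $S=\operatorname{conv}\{v_0,\dots,v_N\}$. Given $h>0$ and heights $H_j\in[3h,H]$, define

$$a_j(x)=h+(H_j-h)\frac{x_j}r-H_j\frac{x_{j+1}}r,\qquad0\le j<N,$$

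with the convention $x_0=r$. Then

$$a_j(v_l)=\begin{cases}h&l<j,\\H_j&l=j,\\0&l>j.\end{cases}\tag{15}$$

Let $\phi$ be the $h$-smoothing of these pieces. Its cut at $v_j$ is $a_j$ for $j<N$, and $\phi(v_N)\le h$. The slopes differ by at most $3H/r$, so (2) holds if

$$r=3(H/h)(h/L)^{1/(1+\nu)}.\tag{16}$$

*The next trial point is forced.* Suppose the points queried so far are $v_0,\dots,v_k$, the center is $v_i$, and

$$\rho_k(k+1-i)r^2\le h.\tag{17}$$

By (15) and (17), every vertex $v_l$ satisfies

$$a_k(v_l)-a_k(v_{k+1})+\rho_k\langle v_{k+1}-v_i,v_l-v_{k+1}\rangle\ge0.$$

Thus $v_{k+1}$ is the proximal point of $a_k$ on $S$. All known cuts vanish there. By (M1) and (M2), we have $f_k\ge a_k$ with equality at $v_{k+1}$. Hence $v_{k+1}$ is also the proximal point of $f_k$. The same argument applies after adding a separate coordinate in which the objective is linear.

**Case 1: $\underline\rho D^2<32\epsilon$.** Minimize $\phi$ on $S$ from $v_0$, with

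$$h=\epsilon,\qquad H_j=H=3\epsilon,\qquad N=\lfloor D^2/(32Qr^2)\rfloor.$$

The diameter is at most $D$, and (17) holds for all $k<N$. The points $v_0,\dots,v_{N-1}$ have value $3\epsilon$, while $f^\star\le\epsilon$. So $N$ iterations are needed, and (16) gives $D^2/r^2=\kappa^{2/(1+\nu)}/81$.

**Case 2: $\underline\rho D^2\ge32\epsilon$.** Set

$$\sigma=\frac{8\epsilon}D,\quad h=\frac{(1-\beta)\sigma^2}{3\bar\rho},\quad H=9Qh,\quad K=\Big\lfloor\frac{\underline\rho D^2}{32\epsilon}\Big\rfloor,\quad m=\Big\lfloor\frac h{\bar\rho r^2}\Big\rfloor.$$

Suppose first that $m\ge1$. Take $N=Km$. Let $H_j=3h$ when $m$ divides $j$, and $H_j=H$ otherwise. Minimize $f(u,x)=-\sigma u+\phi(x)$ on $[0,D/2]\times S$, starting from the origin. Since $Nr^2\le Kh/\bar\rho\le D^2/16$, the diameter is at most $D$.

We show by induction that the center moves exactly at indices divisible by $m$. If this has held so far, then (17) holds. The next trial point has $x=v_{k+1}$, and its $u$-coordinate exceeds that of the center by $\sigma/\rho_k$. In particular, $u\le K\sigma/\underline\rho\le D/4$. For $k+1<N$,

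$$e_k=H_{k+1},\qquad(1-\beta)p_k=(1-\beta)(\sigma^2/\rho_k+3h)\in[3h,6Qh].$$

The test succeeds exactly when $m$ divides $k+1$, which completes the induction. Each of these trial points has $\Phi\ge\sigma D/4=2\epsilon$, so $Km$ iterations are needed.

If $m=0$, use $f(u)=-\sigma u$ on $[0,D/2]$, which needs at least $K$ iterations. In either situation the count is at least

$$\frac{Kh}{2\bar\rho r^2}\ge\frac{D^2}{128Q\epsilon}\cdot\frac{L^{2/(1+\nu)}h^{-(1-\nu)/(1+\nu)}}{729Q^2}\ge c\,Q^{-3}R\,\kappa^{2/(1+\nu)}.\qquad∎$$

For $Q=1$, $\nu<1$ and $\rho\ge\epsilon/D^2$, this matches the leading terms of [1, Theorems 1 and 2] in $L$, $D$, $\rho$ and $\epsilon$. For $\nu=1$, it matches their order $\epsilon^{-1}$.

### 5.3 Unconstrained problems

Without constraints the trial points are no longer forced exactly. Conditions (M1) and (M3) nevertheless limit how far they can deviate from a prescribed path.

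**Theorem 3.** *Let $\nu=1$ and fix $\beta\in(0,1)$. There is $c_\beta>0$ with the following property. For every $\rho>0$ and all $L,D,\epsilon$ with $\kappa$ sufficiently large, there is an instance with $C=\mathbb R^n$ on which every classical PBM with $\rho_k\equiv\rho$ needs at least $c_\beta\kappa^{6/11}$ iterations.*

Write $t=1/\rho$. Call an unconstrained instance *normalized* if its gradient is $\mathcal O(L)$-Lipschitz, $D=\mathcal O(1)$ and $\epsilon=1/4$. Here and below, constants depend only on $\beta$. By rescaling, it suffices to construct normalized instances for every $t>0$ and all large $L$.

**Proposition 4.** *If $L\min\{t,1\}$ is sufficiently large, some normalized instance needs $\Omega((L\min\{t,1\})^{2/3})$ iterations.*

*Proof.* Suppose first that $\rho\le1$. Let $b=\beta/100$, $N\ge b^{-2}$, $r=\sqrt{b/N}$ and $\gamma=1/(8\sqrt N)$. In coordinates $x_0,\dots,x_N$, put

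$$v_j=\sqrt b\,\mathbf e_0+r(\mathbf e_1+\dots+\mathbf e_{j-1}),\qquad c_j=1-\gamma-\rho\|v_j\|^2.$$

Then $\|v_j\|^2\le2b$ for $j\le N+1$. Define $a_-(x)=-x_0/\sqrt b$, $\ a_+(x)=x_0/\sqrt b-2$, and

$$a_j(x)=-\gamma-\rho\langle v_j,x\rangle-c_j\frac{x_j}r+\gamma\Big(\frac{x_{j-1}}r-1\Big),\qquad1\le j\le N,$$

omitting the last term when $j=1$. These pieces satisfy

$$a_\pm(v_j)=-1,\qquad a_i(v_j)=-1\quad(i<j).\tag{18}$$

All slopes have norm at most $1.2/r$. Their $(\gamma/4)$-smoothing $\phi$ therefore has an $\mathcal O(N^{3/2})$-Lipschitz gradient.

Start at $0$, where the cut is $a_-$. The first trial point is $\mathbf e_0/(\rho\sqrt b)$, a null step with cut $a_+$. The next model must be $\max\{a_-,a_+\}$, so $z_2=v_1$. Write $\zeta_j=z_{j+1}$. We prove by induction, for $j\le N$, that $\|\zeta_j-v_j\|\le r/2$ and that $\zeta_j$ is a null step with cut $a_j$.

By (M1), the slope of an aggregate is a convex combination of known slopes. Hence $\zeta_j$ is supported on coordinates $0,\dots,j-1$. Let $m_j$ be the optimal value of the subproblem producing $\zeta_j$, and set

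$$\Lambda_j=-1+\tfrac\rho2\|v_j\|^2-m_j.$$

Then $\Lambda_1=0$. Strong convexity, (M1) and (18) give

$$\tfrac\rho2\|\zeta_j-v_j\|^2\le\Lambda_j.\tag{19}$$

*Closeness determines the cut.* Suppose $\|\zeta_j-v_j\|\le r/2$. By (18), the earlier pieces are at most $-0.4$ at $\zeta_j$, while $a_j(\zeta_j)\ge-4b$. For $l>j$, the support property gives $a_j(\zeta_j)-a_l(\zeta_j)\ge\gamma/2$. So the cut is $a_j$. The actual decrease is at most $4b$, and the predicted decrease is at least $-m_j\ge1-b$. The step is null.

*The next point is close.* For $i\le j$, put

$$s_i=\big(1-(\zeta_{i+1})_i/r\big)_+,\qquad d_i=|(\zeta_{i+1}-\zeta_i)_{i-1}|/r,\qquad s_0=0.$$

By (M3) and Lemma 1(b), $m_{i+1}-m_i\ge\frac\rho2\|\zeta_{i+1}-\zeta_i\|^2$. Keeping coordinates $i$ and $i-1$, and using $1-u^2\le2(1-u)$, gives

$$\Lambda_{i+1}\le\Lambda_i+\rho r^2(s_i-d_i^2/2).\tag{20}$$

Let $P_i=a_i+\frac\rho2\|\cdot\|^2$. By (M2), (18) and (19), $P_i(\zeta_{i+1})\le m_{i+1}\le P_i(v_{i+1})$. Convexity gives $\langle\nabla P_i(v_{i+1}),\zeta_{i+1}-v_{i+1}\rangle\le0$. Here

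$$r\nabla P_i(v_{i+1})=-(c_i-\rho r^2)\mathbf e_i+\gamma\mathbf e_{i-1},$$

without the last term for $i=1$. Since $c_i-\rho r^2\ge1/2$, we obtain $s_i\le2\gamma(s_{i-1}+d_i)$. Thus $\sum_{i\le j}s_i\le4\gamma\sum_{i\le j}d_i$. Summing (20) yields

$$\Lambda_{j+1}\le\rho r^2\sum_{i\le j}(4\gamma d_i-d_i^2/2)\le8N\gamma^2\rho r^2=\rho r^2/8.$$

By (19), $\|\zeta_{j+1}-v_{j+1}\|\le r/2$. This completes the induction.

*Normalization.* Let $\pi(w)=\frac12(\|w\|-b^{-1/2})_+^2$. For $t\ge1$, take

$$f(x)=\phi(x)+\pi(x_1,\dots,x_N).$$

For $t<1$, construct $\phi$ with parameter $1$ and take

$$f(u,x)=-\sqrt b\,u+t\phi(x/t)+\pi(u,x_1,\dots,x_N).$$

In the second case, (M1) makes the convex function $f_k+\sqrt b\,u$ bounded above along each $u$-line, hence independent of $u$. The subproblem separates, and its solution has $u=t\sqrt b$. The preceding analysis applies to $x/t$. Measured in units of $t$, both decreases gain $b$, so the steps remain null because $5b<\beta(1-b)$.

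In both cases $\pi$ vanishes near all these trial points, and their values are at least $-5b$. Evaluating at $v_{N+1}$ or at $(b^{-1/2},0)$ gives $f^\star\le-1+\gamma/4$. The penalty and the bound $\phi(x)\ge|x_0|/\sqrt b-2$ give $D=\mathcal O(1)$. Finally, choose $N=\lfloor(L\min\{t,1\})^{2/3}\rfloor$. ∎

For smaller $t$, many descent steps are required and old cuts lose accuracy along the way. Appendix B proves the resulting bound.

**Proposition 5.** *If $L$ is sufficiently large and $L^{-6/11}\le t\le L^{-2/11}$, some normalized instance needs $\Omega(L^{1/2}t^{-1/4})$ iterations.*

*Proof of Theorem 3.* Proposition 4 gives $\Omega(L^{6/11})$ when $t\ge L^{-2/11}$. Proposition 5 gives the same bound throughout its range.

For $t\le L^{-6/11}$, use the $\frac12$-smoothing of the pieces $2-u$ and $0$, starting at $u=0$. Here $f^\star=0$ and $D=3$ is valid. While $u\le1$, every cut equals $2-u$, the gap is at least $1$, and an iteration advances by at most $t$. At least $1/t\ge L^{6/11}$ iterations are needed. ∎

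## 6 Conclusion

The classical rules permit the optimal universal rate when the proximal parameter varies. For models built from oracle cuts, they exclude it when the parameter is constant.

Theorem 1 is an oracle-complexity result in exact arithmetic. Its short steps serve only to replace the newest cut, and we make no claim about numerical performance. We have not treated general composite terms, or the usual two-cut and full-memory models under unrestricted proximity control. For smooth unconstrained problems with a constant parameter, the best exponent lies in $[6/11,1]$ and remains undetermined.

## Appendix A. Proof of Lemma 3

Let $g_i=\nabla a_i$ and $\mu=2\eta/G^2$. For a probability vector $w$, write $g_w=\sum_iw_ig_i$. Define

$$\phi(x)=\max_w\sum_iw_i\Big(a_i(x)+\frac\mu2\|g_i-g_w\|^2\Big).$$

The added term lies in $[0,\eta]$, which gives the stated bounds on $\phi$. It also equals $\frac\mu2(\sum_iw_i\|g_i\|^2-\|g_w\|^2)$. By the minimax theorem,

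$$\phi(x)=\min_{x'}\Big\{\max_i\Big(a_i(x')+\frac\mu2\|g_i\|^2\Big)+\frac{\|x'-x\|^2}{2\mu}\Big\}.$$

Thus $\phi$ is a Moreau envelope, with a $(1/\mu)$-Lipschitz gradient. For a maximizer $w$ at $x$, the affine function inside the first maximum is the cut at $x$. Gradients therefore lie in the convex hull of the $g_i$, and

$$\|\nabla\phi(x)-\nabla\phi(x')\|\le\min\{G,\|x-x'\|/\mu\}\le G^{1+\nu}\eta^{-\nu}\|x-x'\|^\nu.$$

The optimality conditions for $w$ show that every index in its support maximizes $a_i(x)+\frac\mu2\|g_i-g_w\|^2$. Such an index is $\eta$-active. If the support has one element, the added term vanishes. ∎

## Appendix B. Proof of Proposition 5

*The instance.* Set

$$G^2=L^{1/2}t^{3/4},\qquad\eta=G^2/L,\qquad m=\lfloor t/\eta\rfloor,\qquad W=\big\lfloor\sqrt{\beta/(128t)}\big\rfloor.$$

In the stated range, $G$, $m$ and $W$ are large and $t$ is small. For $w=0,\dots,W$, define the affine functions

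$$T_w(u)=\tfrac12(2-u)^2-\tfrac12(u-w/W)^2,$$

and let $T=\max_wT_w$. Their slopes lie in $[-2,-1]$. For $u\in[0,1]$ we have $T(u)\ge1/2$, and

$$|u-w/W|\ge1/W\quad\Longrightarrow\quad T(u)-T_w(u)\ge\frac3{8W^2}>5t.\tag{21}$$

Group $w$ consists of the pieces

$$a_{w,i}=T_w(u)-Gx_{w,i}-2i\eta,\qquad1\le i\le m+1.$$

The $x_{w,i}$ are separate coordinates for $i\le m$, and $x_{w,m+1}:=0$. We call $a_{w,m+1}$ the *last piece* of its group.

Let $f$ be the $\eta$-smoothing of all these pieces and the zero function, and start at the origin. The slopes differ by at most $3G$, so the gradient is $9L$-Lipschitz. We have $f\ge\max\{T(u)-4t,0\}$ and $f(0)\le2+\eta$. From any point of the initial sublevel set, increasing $u$ by $3$ leaves only the zero piece $\eta$-active. Thus $f^\star=0$, and $D=3$ is valid.

A point with $u\le1$ is not $\frac14$-optimal, and the zero piece is not $\eta$-active there. Let $z_N$ be the first trial point with $u>1$. If there is none, there is nothing to prove.

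*Few pieces are revealed.* Call a piece *revealed* once it has been $\eta$-active at a queried point. By (M1), linear programming duality and Lemma 3, each aggregate satisfies

$$\bar f_k\le\sum_{w,i}\lambda_{w,i}a_{w,i}+\eta,\tag{22}$$

where $\lambda$ is a probability vector on revealed pieces. The two sides are affine, so their slopes agree. Consequently, the coordinates of unrevealed pieces remain zero, and each trial point exceeds its center in $u$ by between $t$ and $2t$.

An unrevealed piece can be $\eta$-active only if it is the first unrevealed piece of its group and $T(u)-T_w(u)\le5t$. By (21), at most two groups qualify at a query. The queries $z_0,\dots,z_{N-1}$ therefore reveal at most $2N$ pieces, including at most $2N/m$ last pieces.

*Descent steps require many pieces.* Let $y^s=(u^s,x^s)$, $s=0,\dots,S$, be the successive centers before $z_N$ is queried. Since $1-2t\le u^S\le1$, we have $1/3\le St\le1$.

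Let $\lambda^s$ be the weights in (22) for the step to $y^s$, and let $p^s$ be its predicted decrease. Since $f(y^{s-1})\ge f(y^s)\ge T(u^s)-4t$,

$$p^s\ge\sum_{w,i}\lambda^s_{w,i}\big(T(u^s)-T_w(u^s)+Gx^s_{w,i}\big)-5t.$$

The descent test gives $\sum_sp^s\le3/\beta$. Hence

$$\sum_s\sum_{w,i}\lambda^s_{w,i}\big(T(u^s)-T_w(u^s)+Gx^s_{w,i}\big)\le8/\beta.\tag{23}$$

For $i\le m$, we have $x^s_{w,i}=Gt\sum_{s'\le s}\lambda^{s'}_{w,i}$. In particular, every term in (23) is nonnegative. The weights $t\lambda^s_{w,i}$ have total mass $St\ge1/3$. We divide this mass into three parts.

1. *Pieces with $i\le m$.* Put $\mu_{w,i}=t\sum_s\lambda^s_{w,i}$. Then $\sum_s\lambda^s_{w,i}Gx^s_{w,i}\ge G^2\mu_{w,i}^2/(2t)$. By (23) and Cauchy–Schwarz, their mass is at most $\sqrt{32Nt/(\beta G^2)}$.
2. *Last pieces used when $|u^s-w/W|<1/W$.* Each descent step increases $u$ by at least $t$, so each such piece receives mass at most $2/W+t\le3/W$. Their total mass is at most $6N/(mW)$.
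3. *Last pieces used at other times.* By (21) and (23), their mass is at most $64tW^2/(3\beta)\le1/6$.

It follows that

$$\frac16\le\sqrt{\frac{32Nt}{\beta G^2}}+\frac{6N}{mW}.$$

Therefore $N=\Omega(\min\{G^2/t,mW\})=\Omega(L^{1/2}t^{-1/4})$. ∎
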